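# The fastest relaxation route of a granular Maxwell gas

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast the intensity of a white-noise thermostat can carry a homogeneous granular gas from one non-equilibrium steady state to another. The gas obeys the full non-linear Boltzmann equation for inelastic Maxwell molecules, with restitution coefficient $0\le\alpha<1$ and unit collision frequency. Every non-negative driving is allowed, including instantaneous heating pulses. In one dimension we find the optimal rate exactly: the smallest $L^1$ distance to the target attainable in a time $t_f$ is $\exp[-\Gamma t_f+o(t_f)]$. For heating, $\Gamma=\pi/2$. For cooling to a fraction $r$ of the initial temperature, $\Gamma=(\pi/2)/[r+\arcsin(1-r)]$. These rates do not depend on $\alpha$, and they exceed the collision frequency. In higher dimensions we prove that no protocol beats $\Gamma$ and, when $\alpha$ is transcendental, that every rate below the collision frequency is attained.

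## I. Introduction

Shortcuts between stationary states are well understood when a few variables describe the system [1]. For a uniformly heated granular gas, Prados [2] minimised the connection time between non-equilibrium steady states (NESS) in the first Sonine approximation, which keeps the temperature and the excess kurtosis. The optimal protocols are of bang-bang type, and heating and cooling behave differently. The same approximation underlies later work on bounded drivings [3] and on reachable states [4].

For harmonic systems, the minimum time grows with each variable that has to be matched [2,5]. A velocity distribution has infinitely many variables, so a truncated description does not tell us how fast the gas itself can be driven. The exact shortcuts of the elastic Boltzmann equation [6] do not help, since they stay in the kernel of the collision operator. The information-geometric speed limits [7] involve a cost that depends on the protocol and diverges for the optimal bangs [2].

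Here we address the question without truncation and without assuming linear response. We use the inelastic Maxwell model [8–10], in which the collision frequency does not depend on the relative velocity. Its one-dimensional NESS is known explicitly [8,11], and relaxation at constant driving has been studied through contractive metrics [12]. We obtain a speed limit that holds for all protocols in every dimension, and we show that in one dimension it is attained. We are not aware of an earlier sharp result of this kind for a dissipative Boltzmann equation.

Several of our tools are classical. The branching representation goes back to McKean [13]; see Ref. [14] for models with random forcing. Bounding a measure through squares of test functions is the Chebyshev–Markov idea [15]. The protocols rest on the moment method [16] and on rational interpolation at equidistributed nodes [17]. Blaschke products with many zeros have also been used recently to obtain sharp control times for linear transport–diffusion equations [18].

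Section II presents the model, and Sec. III states the results. The speed limit is proved in Sec. IV, and protocols attaining it in one dimension are built in Sec. V. Section VI treats higher dimensions, and Sec. VII discusses the physical picture. Technical lemmas are proved in the Appendices.

## II. Evolution equations

Let $f(\boldsymbol v,t)$ be a probability density on $\mathbb R^d$, and set $\beta=(1+\alpha)/2$ with $0\le\alpha<1$. At unit rate, a particle meets a partner $\boldsymbol v_*$ drawn from $f$ and jumps to $\boldsymbol v-\beta[(\boldsymbol v-\boldsymbol v_*)\cdot\hat{\boldsymbol n}]\hat{\boldsymbol n}$, where $\hat{\boldsymbol n}$ is uniform on the unit sphere. The thermostat adds the term $\chi(t)\nabla^2_{\boldsymbol v}f$ to $\partial_tf$. Time thus counts collisions per particle.

For isotropic states, the Fourier transform of $f$ is a function $\phi(x,t)$ of $x=k^2$, and the Boltzmann equation reads

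$$
\partial_t\phi(x)=\langle\phi(ax)\phi(bx)\rangle-[1+\chi(t)x]\,\phi(x),\qquad a=\beta^2c^2,\quad b=1-\beta(2-\beta)c^2. \tag{1}
$$

Here $c$ is one component of $\hat{\boldsymbol n}$, and brackets denote expectation. We have $a+b\le1$ and $b\ge(1-\beta)^2$. Define

$$
\mu_n=\langle a^n+b^n\rangle,\qquad \lambda_n=1-\mu_n .
$$

The moments obey a triangular system with diagonal rates $\lambda_n$, which increase from $\lambda_1=(1-\alpha^2)/(2d)$ towards $1$. In particular, the temperature satisfies $\dot T=2\chi-\lambda_1T$.

The gas starts in the NESS with driving $\chi_i$, and the target is the NESS $f_f$ with driving $\chi_f$. We choose the velocity unit so that

$$
\chi_f=1,\qquad \chi_i=1/r,\qquad r=T_f/T_i\ne1 .
$$

A *protocol* is any finite non-negative measure $\chi$ on $[0,t_f]$. Its atoms are instantaneous heating pulses. We extend it by $\chi_i$ to negative times and write $X(s)=\chi([t_f-s,t_f])$ for the heating supplied in the last $s$ units of time.

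Equation (1) is understood in integrated form. By Gronwall's lemma it has a unique solution with $|\phi|\le1$. To represent it, start a population with one individual of weight $1$. At unit rate, each individual of weight $w$ splits into two with weights $aw$ and $bw$, using an independent copy of $(a,b)$. Let $W(s)\le 1$ be the total weight, which is non-increasing. Conditioning on the first split shows that

$$
\phi(x,t_f)=\langle e^{-xD}\rangle,\qquad D=\int_{[0,\infty)}W(s)\,dX(s). \tag{2}
$$

Hence $f$ is a mixture of Gaussians of variance $2D$. The target corresponds to $D_f=\int_0^\infty W\,ds$, and we write $\phi_f(x)=\langle e^{-xD_f}\rangle$.

**Lemma 1.** *Let $V(s)=\int_s^\infty W$.*

*(a) For $n\ge1$, $\langle W(s)^n\rangle\le e^{-\lambda_1s}$. For each $\eta>0$ and all large $n$, $\langle W(s)^n\rangle\le Ce^{-(1-\eta)s}$.*

*(b) For $n\ge1$ and $0\le\theta<1$, $\langle V(s)^ne^{\theta V(s)}\rangle\le C\langle W(s)^n\rangle$.*

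*(c) The tail $H_f(R)=\Pr(D_f\ge R)$ satisfies $e^{-R}\le H_f(R)\le e^{-R+o(R)}$.*

*Proof.* For integer $n$, the moments $m_n=\langle W^n\rangle$ obey

$$
\dot m_n=-\lambda_nm_n+\sum_{0<k<n}\binom nk\langle a^kb^{n-k}\rangle m_km_{n-k}.
$$

Thus $m_1=e^{-\lambda_1s}$, and $W\le1$ gives the first claim. The rates $\gamma_n=\liminf_{s\to\infty}(-s^{-1}\ln m_n)$ are non-decreasing in $n$, and $\gamma_n\ge\min(\lambda_n,\lambda_1+\gamma_{\lceil n/2\rceil})$ for $n\ge 2$. Their limit is therefore at least $1$, which proves (a).

By (a) and Minkowski's inequality, $D_f$ has all moments. Given the population at time $s$, the ratio $V(s)/W(s)$ is a convex combination of independent copies of $D_f$. Jensen's inequality gives

$$
\langle V(s)^ne^{\theta V(s)}\rangle\le\langle W(s)^n\rangle\,\langle D_f^ne^{\theta D_f}\rangle ,
$$

and so (b) holds for $\theta=0$. Since $D_f\le s+V(s)$, Markov's inequality yields the upper bound in (c). This in turn gives (b) for all $\theta<1$. The lower bound in (c) is the probability of no split before time $R$. ∎

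## III. The control problem

The best accuracy available in a time $t_f$ is

$$
\Delta(t_f)=\inf_\chi\|f(t_f)-f_f\|_{L^1}.
$$

It is non-increasing, because a protocol may begin by waiting at $\chi_i$. Define

$$
\Gamma(r)=\begin{cases}\dfrac\pi2, & r>1\quad\text{(heating)},\\[2mm] \dfrac{\pi/2}{r+\arcsin(1-r)}, & 0<r<1\quad\text{(cooling)}.\end{cases} \tag{3}
$$

On the cooling branch, $\Gamma$ increases from $1$ to $\pi/2$.

**Theorem 1 (speed limit).** *For every $d\ge1$, $0\le\alpha<1$ and $r\ne1$,*
$$\limsup_{t_f\to\infty}\ t_f^{-1}\ln[1/\Delta(t_f)]\le\Gamma(r).$$

**Theorem 2 (optimal rate).** *For $d=1$ and every $0\le\alpha<1$ and $r\ne1$,*
$$\lim_{t_f\to\infty}\ t_f^{-1}\ln[1/\Delta(t_f)]=\Gamma(r).$$
*The limit is unchanged if protocols must satisfy $0\le\chi\le\chi_{\max}$ on $[0,t_f]$, for any fixed $\chi_{\max}>\chi_f$.*

**Theorem 3 (higher dimensions).** *For $d\ge2$, transcendental $\alpha\in(0,1)$ and $r\ne1$,*
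$$\liminf_{t_f\to\infty}\ t_f^{-1}\ln[1/\Delta(t_f)]\ge1 .$$

Theorem 1 implies that $\Delta(t_f)>0$ for all $t_f$, so an exact connection never exists. By Theorem 2, the minimum time needed to reach accuracy $\varepsilon$ in one dimension is asymptotic to $\Gamma^{-1}\ln(1/\varepsilon)$.

In the proofs, $E\to\infty$ is a large parameter that plays the role of $\ln(1/\varepsilon)$. Constants $C$ may depend on every fixed parameter, but never on $E$.

## IV. The speed limit

An accurate connection forces $D$ to have the correct tail over a long range. That tail, in turn, is determined by the history of the driving.

### A. Test functions

The constant $\pi/2$ originates in the function

$$
\omega(\lambda)=\frac2\pi\arcsin\lambda,\qquad 0\le\lambda<1,
$$

which is the harmonic measure of $[1,\infty)$ in the right half-plane. We approximate it by the harmonic measure of $[1,Z]$,

$$
\omega_Z(\lambda)=\frac1{K_Z}\operatorname{Re}\int_0^\lambda\frac{dz}{\sqrt{(1-z^2)(1-z^2/Z^2)}}=\int_1^Z\ln\left|\frac{t+\lambda}{t-\lambda}\right|\nu(dt). \tag{4}
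$$

Here $K_Z$ is the complete elliptic integral of modulus $1/Z$. The measure

$$
\nu(dt)=\frac{dt}{\pi K_Z\sqrt{(t^2-1)(1-t^2/Z^2)}}
$$

is read off from the jump of the normal derivative across $[1,Z]$.

The function $\omega_Z$ is continuous, equals $1$ on $[1,Z]$, and vanishes on the imaginary axis and at infinity. It is odd on $(-1,1)$. On $[0,1)$, its derivative increases from $1/K_Z$ to infinity. As $Z\to\infty$, we have $K_Z\downarrow\pi/2$ and $\omega_Z\uparrow\omega$ uniformly on $[0,1)$.

Define nodes $t_j$ by $E\,\nu([1,t_j])=j$ for $1\le j\le E\,\nu([1,Z])$, and set

$$
B_E(\lambda)=\prod_j\frac{t_j-\lambda}{t_j+\lambda}.
$$

**Lemma 2.** *(a) $\sum_j2/t_j\le E/K_Z$ and $t_1-1\ge C^{-1}E^{-2}$.*

*(b) $\ln|B_E|=-E\omega_Z+O(1)$, uniformly on compact subsets of $\{\operatorname{Re}\lambda\ge0\}\setminus[1,Z]$.*

*(c) $|B_E'(t_j)|\ge e^{-E}/(2Z)$.*

**Lemma 3.** *Fix $0<\theta\le1$ and $0<\delta<1/(2K_Z)$, and let $\psi(\lambda)=\theta[\omega_Z(\lambda)-\delta\ln(1+\lambda)]$. There exist $\sigma_0>0$ and, for large $E$, functions $P\ge0$ on $[0,\infty)$ with the following properties.*

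*(a) $e^RP(R)$ is a finite sum $\sum_jc_je^{-x_jR}$, with $x_j>0$ and $\sum_j|c_j|/x_j\le e^{\theta E+o(E)}$.*

*(b) For each $\lambda\in(-\sigma_0,1)$, $P(R)\le Ce^{E\psi(\lambda)-\lambda R}$.*

*(c) For each $\lambda\in[0,1)$, the integral of $e^{\lambda R}P(R)$ over $|R-E\psi'(\lambda)|\le\theta\delta E/2$ is at least $e^{E\psi(\lambda)-o(E)}$.*

Both lemmas are proved in Appendix A.

### B. Tails of an accurate final state

Let

$$
I(y)=\inf_{0\le\lambda<1}[(1-\lambda)y+\omega(\lambda)].
$$

This continuous increasing function equals $y$ for $y\le2/\pi$ and tends to $1$ at infinity.

**Proposition 4.** *Let $D\ge0$ be random variables, indexed by a sequence $E\to\infty$, such that $\sup_{x\ge0}|\langle e^{-xD}\rangle-\phi_f(x)|\le e^{-E}$. Then $H(R)=\Pr(D\ge R)$ satisfies*

$$
H(Ey)\le e^{-EI(y)+o(E)}\qquad (y\ge0), \tag{5}
$$

$$
H(Ey)\ge e^{-Ey-o(E)}\qquad(0<y<2/\pi). \tag{6}
$$

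*Proof.* Define $I_Z$ like $I$, with $\omega_Z$ in place of $\omega$. Since $\int_0^\infty e^{-xR}H\,dR=(1-\langle e^{-xD}\rangle)/x$, Lemma 3(a) gives

$$
\left|\int_0^\infty Pe^R(H-H_f)\,dR\right|\le e^{-(1-\theta)E+o(E)}. \tag{7}
$$

Lemma 1(c) and Lemma 3(b), with arbitrarily small $\lambda>0$, give $\int Pe^RH_f\le e^{o(E)}$. By (7), the same bound holds for $H$.

The window in Lemma 3(c) lies to the left of $\theta E\omega_Z'(\lambda)$, and $H$ is non-increasing. Therefore

$$
\ln H\big(\theta E\omega_Z'(\lambda)\big)\le-E\big[\psi(\lambda)+(1-\lambda)(\psi'(\lambda)-\theta\delta/2)\big]+o(E).
$$

Let $\delta\to0$. For $y\ge1/K_Z$, choose $\theta=1$ and $\omega_Z'(\lambda)=y$. For $0<y<1/K_Z$, choose $\lambda=0$ and $\theta=K_Zy$. The case $y=0$ is trivial. This proves (5) with $I_Z$ in place of $I$, and (5) follows as $Z\to\infty$.

For (6), take $Z$ large and $y<y'<1/K_Z$. Choose $\theta<1$ and $\delta$ so that $\psi'(0)\in(y,y')$. Combining (7), Lemma 3(c) and $H_f\ge e^{-R}$, we get

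$$
\int_0^\infty Pe^RH\,dR\ge e^{-o(E)}. \tag{8}
$$

We claim that the region $R/E\notin(y,y')$ contributes an exponentially small amount to (8). At $R=Ez$, the integrand is at most

$$
\exp\{E[\psi(\lambda)-\lambda z+z-I_Z(z)]+o(E)\}
$$

for any $\lambda\in(-\sigma_0,1)$. If $z\le1/K_Z$, then $I_Z(z)=z$, and a small $\lambda$ with the sign of $z-\psi'(0)$ makes the bracket negative. If $z>1/K_Z$, the choice $\omega_Z'(\lambda)=z$ makes the bracket equal to $\psi(\lambda)-\omega_Z(\lambda)<0$. Because $H$ is monotone, each such bound extends to a neighbourhood of $z$. Compactness then covers any bounded range $z\le Y$.

Take $Y$ with $I_Z(Y)>\theta$. By Lemma 3(a), the range $z>Y$ contributes at most $H(EY)e^{\theta E+o(E)}$, which is also exponentially small. This proves the claim.

Since $P\le C$, Eq. (8) now gives $Ce^{Ey'}H(Ey)\ge e^{-o(E)}$. Letting $y'\downarrow y$ proves (6). ∎

### C. Proof of Theorem 1

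Suppose that a sequence of protocols with $t_f\to\infty$ achieves an error at most $e^{-E}$, where $E=\gamma t_f$ and $\gamma>1$. We show that $\gamma\le\Gamma$. Proposition 4 applies, because the $L^1$ distance bounds $|\phi-\phi_f|$.

If no split occurs up to time $s$, then $D\ge X(s)$. In every case, $D\le X(s)+W(s)X(t_f)+V(s)/r$. Lemma 1 and Markov's inequality therefore give, for each $\eta>0$ and a suitable $n$,

$$
H(X(s))\ge e^{-s},\qquad H(X(s)+1)\le C[1+X(t_f)]^ne^{-(1-\eta)s}. \tag{9}
$$

We have $I(y)>1/\gamma$ for large $y$. The first inequality at $s=t_f$ and (5) thus force $X(t_f)=O(E)$, so the prefactor in the second inequality is $e^{o(E)}$.

Next, we have

$$
X(Ey)=Ey+o(E),\qquad 0<y<2/\pi. \tag{10}
$$

Indeed, an excess of order $E$ would contradict (5) and the first inequality in (9). A deficit of order $E$ would contradict (6) and the second.

Beyond $s=t_f$, the function $X$ has slope $1/r\ne1$. Hence (10) requires $t_f\ge2E/\pi$, that is, $\gamma\le\pi/2$. This settles heating.

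For cooling, (10) also gives $X(t_f)\ge2E/\pi-o(E)$. Put $y_0=\omega'(1-r)$, so that $I(y_0)=ry_0+\omega(1-r)$, and take $s=t_f+rE(y_0-2/\pi)$. Then $X(s)\ge Ey_0-o(E)$. Equations (5) and (9) imply $s\ge EI(y_0)-o(E)$, which means

$$
\frac1\gamma\ge\frac{2r}\pi+\omega(1-r)=\frac1{\Gamma(r)} .\qquad ∎
$$

## V. Optimal protocols in one dimension

### A. Diagonalising the linearised dynamics

For $d=1$, the numbers $a=\beta^2$ and $b=(1-\beta)^2$ are deterministic, and $a+b<1$. Iterating $\phi_f(ax)\phi_f(bx)=(1+x)\phi_f(x)$ expresses $1/\phi_f$ as an entire infinite product [8].

Write $\phi=\phi_f(1+\rho)$ and $\chi=1+u$. Equation (1) becomes, exactly,

$$
\partial_t\rho=-\mathcal L\rho-ux+\mathcal N, \tag{11}
$$

where

$$
\mathcal L\rho=(1+x)[\rho(x)-\rho(ax)-\rho(bx)],\qquad \mathcal N=(1+x)\rho(ax)\rho(bx)-ux\rho .
$$

The key fact is that $\mathcal L$ is bidiagonal: $\mathcal Lx^n=\lambda_n(x^n+x^{n+1})$. Define a linear map $S$ on polynomials without constant term by

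$$
Sx^n=p_n(x)=\prod_{1\le j<n}\frac{x+\mu_j}{\lambda_j}.
$$

Then

$$
S\mathcal L=(1+x)S,\qquad Sx=1. \tag{12}
$$

Thus $S$ turns the linearised gas into independent modes with rates $1+x$, all equally coupled to the control.

Let $\Omega\subset\mathbb C$ be compact and convex, with $0$ in its interior. Let $\mathcal A_n(\Omega)$ be the space of functions continuous on $\Omega$, holomorphic inside, and $O(x^n)$ at $0$, with the supremum norm. On $\mathcal A_N$, the norm $\|g\|_N=\sup_\Omega|g/x^N|$ is equivalent to it.

**Lemma 5.** *(a) $S$ extends to a bounded map $\mathcal A_1(\Omega)\to\mathcal A_0(\Omega)$ satisfying (12). For all large $N$, the map $g\mapsto Sg/p_N$ is bounded from $\mathcal A_N(\Omega)$ to $\mathcal A_0(\Omega)$.*

*(b) If $-\mu_1\in\Omega$, the spectrum of $\mathcal L$ on $\mathcal A_1(\Omega)$ lies in $1+\Omega$.*

The next lemma gives a time that suffices to steer prescribed modes.

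**Lemma 6.** *Fix $\eta>0$. Let $\zeta_j$ be $O(L)$ distinct points in a fixed compact subset of $(0,\infty)$, with $\sum_j2/\zeta_j\le(1-\eta)L$, and let $\mathcal B(z)=\prod_j(\zeta_j-z)/(\zeta_j+z)$. For large $L$, there is a linear map $(y_j)\mapsto h\in C[0,L]$, real on real data, such that*

$$
\int_0^Lh(s)e^{-\zeta_js}ds=y_j\quad\text{for all }j .
$$

*Let $U$ be a fixed compact convex subset of $\{\operatorname{Re}z\ge0\}$ with no $\zeta_j$ on its boundary, and let $G$ be continuous on $U$ and holomorphic inside. If $y_j=G(\zeta_j)$ for $\zeta_j\in U$ and $y_j=0$ otherwise, then $\sup|h|\le CL\sup_{\partial U}|G/\mathcal B|$.*

Finally, it is enough to control a bounded range of $x$.

**Lemma 7.** *Let $d\ge1$, $0<\eta<1/10$ and $x_*\ge1+1/\eta$. Consider uniformly bounded protocols that equal $1$ during their last $\eta E$ units of time. If $\sup_{[0,x_*]}|\phi-\phi_f|\le Ce^{-(1-\eta)E}$ when that last window begins, then $\|f(t_f)-f_f\|_{L^1}\le e^{-(1-4\eta)E}$ for large $E$.*

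These three lemmas are proved in Appendices B, C and D.

### B. The four time windows

We now prove Theorem 2. Fix $0<\eta<1/10$ and $0<\delta<\min(\eta,\lambda_1)$. For cooling, also require $\delta<1-r$, and fix a positive $r'\in(r-\eta,r)$ different from every $\mu_n$.

The protocol takes the successive values

$$
\chi=0,\quad 1,\quad 1+u(t),\quad 1
$$

on windows of lengths $\tau_0,\tau,L,\tau$, where

$$
\tau=\eta E,\qquad L=\frac{2E}{\pi(1-\eta)^3}\le E.
$$

For heating, $\tau_0=0$. For cooling,

$$
(1-\eta)\tau_0=E\Big[\omega(1-r')-\frac2\pi(1-r')+5\eta\Big]. \tag{13}
$$

In both cases the ratio $t_f/E$ is independent of $E$, and it tends to $1/\Gamma(r)$ as $\eta\to0$.

We measure $t$ from the start of the third window and look for $u$ in

$$
\mathcal U=\{u\in C([0,L];\mathbb R):|u(t)|\le\kappa e^{-\delta t}\},\qquad \kappa=e^{-\lambda_1\delta\tau/5}.
$$

The remaining parameters are fixed, independently of $E$, in the following order.

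1. Choose $Z$ with $x_*=(1-\delta)(Z-1)\ge1+1/\eta$, and put $B(x)=B_E(1+x/(1-\delta))$. Its zeros $x_j$ lie in $(0,x_*]$, and $|B|=1$ on the line $\operatorname{Re}x=\delta-1$.

2. Let $\Omega=\{\operatorname{Re}x\ge\delta-1,\ |x|\le M\}$. By Lemma 2(b), we can take $M>x_*+1$ so large that $|B|\ge\kappa^{1/2}$ on $\partial\Omega$ for large $E$.

3. For cooling, let $\Omega_1=\Omega\cap\{\operatorname{Re}x\ge-r'\}$. For heating, let $\Omega_1=\Omega$.

4. Let $\Omega_0$ be the closed $x_0$-neighbourhood of $[0,x_*]$. Take $x_0$ so small that $\Omega_0$ is interior to $\Omega_1$ and $|B|\le Ce^{-(1-\eta)E}$ on $\partial\Omega_0$.

5. Take $N$ large enough for Lemma 1(a), and for Lemma 5(a) on all three domains. Require also $(1+x_*)\mu_N<x_0/2$. For cooling, require $2C_0\mu_N\le\eta$, where $C_0=2\langle e^{r'D_f/r}\rangle$.

### C. The regular part of the state

At $t=0$, Eq. (2) holds with $D=D_1+D_2$, where $D_1=\int_0^\tau W$ and $D_2=V(\tau_0+\tau)/r$. Also $D_f=D_1+V(\tau)$.

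For heating, $D\le D_f$ and $\phi$ is holomorphic on $\Omega$; we set $\phi^\flat=\phi$. For cooling, the hot initial tail makes $\phi$ singular in $\Omega$, and we set instead

$$
\phi^\flat(x,0)=\Big\langle e^{-xD_1}\sum_{n<N}\frac{(-xD_2)^n}{n!}\Big\rangle .
$$

In both cases, on $\Omega$,

$$
|\phi^\flat(x,0)-\phi_f(x)|\le C\big\langle[V(\tau)+V(\tau)^N]e^{(1-\delta)D_f}\big\rangle\le Ce^{-\lambda_1\delta\tau/2}.
$$

The last step uses Lemma 1 and Hölder's inequality with exponents $2/\delta$ and $1/(1-\delta/2)$. Thus $\rho^\flat=\phi^\flat/\phi_f-1$ satisfies $\|\rho^\flat(0)\|\le\kappa^2$ in $\mathcal A_1(\Omega)$ for large $E$.

Given $u\in\mathcal U$, we evolve $\rho^\flat$ by (11) in this Banach space. By Lemma 5(b) and the spectral radius formula, $\|e^{-t\mathcal L}\|\le e^{o(E)}e^{-\delta t}$ for $t\le L$. Duhamel's formula bounds $m(t)=\sup_{s\le t}e^{\delta s}\|\rho^\flat(s)\|$ by $e^{o(E)}(\kappa+\kappa m+m^2)$. Since $\kappa$ is exponentially small, a continuity argument shows that the solution exists on $[0,L]$, with

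$$
\|\rho^\flat(t)\|\le e^{o(E)}\kappa e^{-\delta t},\qquad\|\mathcal N(t)\|\le e^{o(E)}\kappa^2e^{-2\delta t}.
$$

These bounds are uniform in $u$. Applying $S$ to (11) and integrating, we find

$$
S\rho^\flat(L)=G_1(x)-\int_0^Lu(L-s)e^{-(1+x)s}ds, \tag{14}
$$

where

$$
G_1=e^{-(1+x)L}S\rho^\flat(0)+\int_0^Le^{-(1+x)(L-t)}S\mathcal N(t)\,dt .
$$

Since $\operatorname{Re}(1+x)\ge\delta$ on $\Omega$,

$$
\sup_{\partial\Omega}|G_1/B|\le e^{o(E)}\kappa^{3/2}e^{-\delta L}. \tag{15}
$$

### D. The remnant of the hot tail

Let $\sigma=\phi-\phi^\flat$ on $\Omega_1$, and let $G_2=S[\sigma(L)/\phi_f]$. Both vanish for heating. For cooling, we claim that

$$
\sup_{\partial\Omega_1}|G_2/B|\le C\kappa^{3/2}e^{-\delta L}. \tag{16}
$$

Taylor's formula, the bound $D_1\le\tau$ and Lemma 1 give

$$
\|\sigma(0)\|_N\le Ce^\tau\langle D_2^Ne^{r'D_2}\rangle\le Ce^{\tau-(1-\eta)\tau_0}.
$$

Afterwards, $\sigma$ obeys the linear equation

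$$
\partial_t\sigma=-(1+\chi x)\sigma+\sigma(ax)\phi(bx)+\phi^\flat(ax)\sigma(bx),
$$

which preserves $\mathcal A_N(\Omega_1)$.

For large $E$, the driving never exceeds $1/r$, so (2) gives $|\phi|\le C_0$ on $\Omega_1$. We also have $|\phi^\flat|\le2|\phi_f|\le C_0$. The last two terms therefore have norm at most $C_0\mu_N\|\sigma\|_N$. The integrating factor of the first term, between times $s$ and $t$, is at most $2e^{-(1-r')(t-s)}$. Gronwall's lemma and Lemma 5(a) yield

$$
\sup_{\Omega_1}|G_2|\le C\exp[\tau-(1-\eta)\tau_0-(1-r'-\eta)L].
$$

On the vertical side of $\Omega_1$, every factor of $|B|$ is smallest at $x=-r'$. Lemma 2(b) and the choice of $M$ then give $|B|\ge C^{-1}\kappa^{1/2}e^{-E\omega(1-r')}$ on all of $\partial\Omega_1$. Using (13) and $2E/\pi\le L\le E$, we obtain $|G_2/B|\le C\kappa^{-1/2}e^{-3\eta E}$. This implies (16), because $\kappa\ge e^{-\eta E}$ and $\delta L\le\eta E$.

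### E. Choosing the control

We apply Lemma 6 in the variable $z=1+x-\delta$, with nodes at the points $x_j$ and at $-\mu_1,\dots,-\mu_{N-1}$. By Lemma 2(a), for large $E$,

$$
\sum_j\frac2{\zeta_j}\le\frac{2E}{\pi(1-\delta)}+O(1)\le(1-\eta)L.
$$

The product $\mathcal B$ equals $B$ times a fixed rational function with no zeros on $\partial\Omega$ or $\partial\Omega_1$.

Given $u\in\mathcal U$, prescribe the real data $G_1+G_2$ at each $x_j$ and $G_1$ at each $-\mu_j$. The function $G_2$ is divisible by $p_N$, so it vanishes at those nodes $-\mu_j$ that lie in $\Omega_1$. We may thus apply the estimate of Lemma 6 to $G_1$ and $G_2$ separately. By (15) and (16), the resulting function satisfies $\sup|h|\le e^{o(E)}\kappa^{3/2}e^{-\delta L}$.

It follows that

$$
\tilde u(t)=e^{\delta(L-t)}h(L-t)
$$

belongs to $\mathcal U$ for large $E$. The map $u\mapsto\tilde u$ is continuous and takes values in a finite-dimensional subspace. By Brouwer's theorem it has a fixed point, which we take as our control.

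### F. Accuracy of the connection

At the fixed point, (14) shows that $S\rho^\flat(L)$ vanishes at $-\mu_1,\dots,-\mu_{N-1}$. The image under $S$ of the Taylor terms of $\rho^\flat(L)$ below order $N$ is a polynomial of degree at most $N-2$. The image of the rest is divisible by $p_N$. That polynomial therefore has $N-1$ zeros and vanishes identically. As $S$ is injective on polynomials, $\rho^\flat(L)\in\mathcal A_N(\Omega)$.

Consequently $\rho(L)\in\mathcal A_N(\Omega_1)$, and

$$
F=\frac{S\rho(L)}{p_N}=\frac{S\rho^\flat(L)+G_2}{p_N}
$$

vanishes at every $x_j$. For $x\in\partial\Omega_0$, the residue theorem gives

$$
\frac{F(x)}{B(x)}=\frac1{2\pi i}\oint_{\partial\Omega}\frac{[S\rho^\flat(L)](z)\,dz}{p_N(z)B(z)(z-x)}+\frac1{2\pi i}\oint_{\partial\Omega_1}\frac{G_2(z)\,dz}{p_N(z)B(z)(z-x)},
$$

since the residues at the $x_j$ cancel. Both integrals are bounded, by (14)–(16) and the definition of $\mathcal U$. Hence $|F|\le Ce^{-(1-\eta)E}$ on $\partial\Omega_0$.

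To return to $\rho$, consider the space $x^NC[0,x_*]$ with norm $\sup|g/x^N|$. There, $\mathcal L-1$ differs from multiplication by $x$ by an operator of norm less than $x_0/2$. Its spectrum is thus inside $\Omega_0$, and its resolvent is bounded by $2/x_0$ on $\partial\Omega_0$. Moreover,

$$
\rho(L)=\frac1{2\pi i}\oint_{\partial\Omega_0}F(z)\,(1+z-\mathcal L)^{-1}x^N\,dz .
$$

For polynomials, this inversion formula follows from $(\mathcal L-1+\mu_n)x^n=\lambda_nx^{n+1}$. It extends to $\mathcal A_N(\Omega_0)$ by density and Lemma 5(a).

We conclude that $\sup_{[0,x_*]}|\phi-\phi_f|\le Ce^{-(1-\eta)E}$ at the end of the third window. Lemma 7 gives $\Delta(t_f)\le e^{-(1-4\eta)E}$. All large $t_f$ are covered, because $E$ is a continuous parameter. Letting $\eta\to0$ and using Theorem 1, we obtain the rate $\Gamma(r)$. Our protocols satisfy $0\le\chi\le1+\kappa$, which proves the last assertion of Theorem 2. ∎

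## VI. Higher dimensions

For $d\ge2$, the pair $(a,b)$ is random and the bidiagonal structure is lost. We prove Theorem 3 by matching an arbitrary finite number of moments.

Write $\phi=e^{\Lambda/\beta}$, with $\Lambda$ a formal power series in $x$ without constant term. In the time variable $\beta t$, Eq. (1) becomes

$$
\dot\Lambda=\langle e^{-J\Lambda}\rangle-1-\chi x,\qquad Jx^n=\frac{1-a^n-b^n}{\beta}\,x^n. \tag{17}
$$

The first $N$ coefficients of $\Lambda$ obey a closed triangular system. Its coefficients are polynomials in $\beta$ over $\mathbb Q$, since the moments of $c^2$ are rational. Its diagonal rates $\lambda_n/\beta$ equal $2n/d$ at $\beta=0$.

The steady state, and the Kalman controllability determinant of the linearisation around it, are therefore rational functions of $\beta$ over $\mathbb Q$, regular at $\beta=0$. We show that the determinant is non-zero at this formal value.

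At $\beta=0$, we have $J=2c^2x\partial_x$. Put $q=-x\Lambda'(x)$ and $\Phi(q)=\langle e^{2c^2q}\rangle-1$. The steady state is given by $x=\Phi(q)$. In the variable $q$, a perturbation $g$ obeys

$$
\dot g=-\Phi(q)\,\partial_qg-u\,\Phi(q).
$$

Let $q(\xi)=\sum_{n\ge1}q_n\xi^n$, with $q_1=1$, solve $(2/d)\,\xi q'=\Phi(q)$. All Taylor coefficients of $\Phi$ of positive order are positive, so $q_n>0$ by induction. In the variable $\xi$, the generator is diagonal, with distinct eigenvalues $-2n/d$. The control vector has components $-2nq_n/d$, none of which vanishes. The Kalman determinant is thus non-zero at $\beta=0$, and hence at every transcendental $\beta$.

We now use the linear test: a smooth finite-dimensional system whose linearisation at an equilibrium is controllable is locally controllable there, with arbitrarily small controls [19, Theorem 3.8]. Under $\chi=1$, the first $N$ coefficients converge to their steady values. A small control then matches them exactly at some finite time, after which we keep $\chi=1$.

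From that time on, the Fourier distance $\sup_{x>0}|\phi-\phi_f|/x^{N+1}$ is finite. As in Ref. [12], Eq. (1) and $|\phi|\le1$ show that it decays at rate at least $\lambda_{N+1}$. Choose $N$ with $\lambda_{N+1}>1-\eta$. The hypothesis of Lemma 7 then holds at time $E$, so $\Delta((1+\eta)E)\le e^{-(1-4\eta)E}$. Letting $\eta\to0$ proves Theorem 3. ∎

## VII. Discussion

At constant driving, the temperature of the one-dimensional gas relaxes at the rate $(1-\alpha^2)/2$. Optimal heating brings the whole distribution to its target faster than this by the factor $\pi/(1-\alpha^2)$. The optimal rate also lies above every moment rate $\lambda_n$. The final error is even exponentially smaller than the fraction $e^{-t_f}$ of particles that have never collided.

The bang-bang picture of Ref. [2] survives only in part. For cooling, our protocols begin with free cooling, which asymptotically takes a fraction $1-2\Gamma/\pi$ of the total time. This window depletes the tail inherited from the hot state, and it accounts for the asymmetry in Eq. (3). Strong heating pulses, in contrast, do not improve the optimal rate. Moreover, Eq. (10) shows that any family of protocols with a rate above $1$ must supply the target driving, on average, over the last $(2/\pi)\ln(1/\varepsilon)$ collision times. In our construction, the acceleration comes from a small, finely tuned modulation around that value.

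Two questions are left open. For $d\ge2$ and transcendental $\alpha$, we have only placed the optimal rate between $1$ and $\Gamma(r)$, bounds that meet as $r\to0$. Our results also rely on a velocity-independent collision frequency, and they do not determine the optimal connection for hard spheres.

## Appendix A: Blaschke products and test functions

*Proof of Lemma 2.* Put $t_0=1$. Each interval $[t_{j-1},t_j]$ has $\nu$-mass $1/E$, so

$$
\sum_j2/t_j\le E\int(2/t)\,\nu(dt)=E\omega_Z'(0)=E/K_Z .
$$

The bound on $t_1$ follows from $\nu([1,t])\le C\sqrt{t-1}$. Part (b) holds because the kernel in (4) is bounded and of bounded variation in $t$, uniformly on the stated compact sets.

For (c), the function $g(t)=\ln|(t+t_j)/(t-t_j)|$ is positive, increasing for $t<t_j$ and decreasing for $t>t_j$. Bound $g(t_i)$ by the $\nu$-average of $g$ over the adjacent interval on the side of $t_j$. These intervals are disjoint, so $\sum_{i\ne j}g(t_i)\le E\omega_Z(t_j)=E$. The remaining factor of $|B_E'(t_j)|$ is $1/(2t_j)$. ∎

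*Proof of Lemma 3.* Let $E'=\theta E/2$ and $n=\lfloor\delta E'\rfloor+3$. For real $s$, define the real function

$$
Q(s)=\frac1{2\pi i}\int_{-i\infty}^{i\infty}e^{zs}\hat Q(z)\,dz,\qquad\hat Q(z)=\frac{B_{E'}(z)}{(1-z)^n},
$$

and set $P(R)=Q(R/2)^2$.

For $s\ge0$, closing the contour to the left writes $Q$ as a combination of the exponentials $e^{-t_js}$. Since $B_{E'}(-z)=1/B_{E'}(z)$, Lemma 2(c) bounds each coefficient by $2Ze^{E'}$. Together with Lemma 2(a), this gives (a).

By Lemma 2(b), $\hat Q(-\lambda)=e^{E\psi(\lambda)/2+O(1)}$. We claim that

$$
|\hat Q(-\lambda+iy)|\le\frac{C\,\hat Q(-\lambda)}{1+y^2},\qquad-\sigma_0<\lambda<1. \tag{A1}
$$

For $\lambda\ge0$, each Blaschke factor is largest at $y=0$, and $(1-z)^{-n}$ supplies the decay. For $\lambda=-\sigma$ with $0<\sigma\le1/2$,

$$
\ln\frac{|B_{E'}(\sigma+iy)|}{B_{E'}(\sigma)}\le\sum_j\left[\frac{2\sigma t_j}{(t_j-\sigma)^2}-\frac{2\sigma t_j}{(t_j-\sigma)^2+y^2}\right]\le CE'\sigma\ln(1+y^2).
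$$

Also $|1-\sigma-iy|^{-n}\le(1-\sigma)^{-n}(1+y^2)^{-n/2}$. Thus (A1) holds once $\sigma_0\le1/2$ and $C\sigma_0\le\delta/2$.

Moving the contour to $\operatorname{Re}z=-\lambda$ gives $|Q(s)|\le Ce^{E\psi(\lambda)/2-\lambda s}$, which is (b). Using this bound at $\lambda\pm\epsilon$, we get

$$
|Q(s)|e^{\lambda s}\le C\exp\big[E\psi(\lambda)/2-\epsilon|s-E\psi'(\lambda)/2|+O(\epsilon^2)E\big].
$$

Fourier inversion gives $\int_{\mathbb R}Qe^{\lambda s}ds=\hat Q(-\lambda)$. Taking $\epsilon$ small shows that the region $|2s-E\psi'(\lambda)|>\theta\delta E/2$ contributes an exponentially small fraction of this integral. The Cauchy–Schwarz inequality on the remaining window gives (c). ∎

## Appendix B: The map $S$

*Proof of Lemma 5.* For $x\in\partial\Omega$, let

$$
h_x(\xi,\zeta)=\prod_{j\ge0}\frac{1-a^j\xi-b^j\zeta}{1+(a^j\xi+b^j\zeta)/x}=\sum_{k,l\ge0}h_{kl}(x)\,\xi^k\zeta^l .
$$

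On a small fixed bidisc $|\xi|,|\zeta|\le\varrho$, this function is holomorphic, and its modulus is bounded above and below uniformly in $x$. Hence $|h_{kl}|\le C\varrho^{-k-l}$.

Take $N$ with $a^N,b^N\le\varrho/2$. For $n\ge N$,

$$
\frac{p_n(x)}{p_N(x)}=x^{n-N}\,\frac{h_x(a^n,b^n)}{h_x(a^N,b^N)} .
$$

For a polynomial $g=O(x^N)$, it follows that

$$
\frac{Sg(x)}{p_N(x)}=\frac1{h_x(a^N,b^N)}\sum_{k,l}h_{kl}(x)\,\frac{g(a^kb^lx)}{x^N}.
$$

The last quotient has modulus at most $(a^kb^l)^N\|g\|_N$, so the whole expression is bounded by $C\|g\|_N$. The maximum principle extends this bound to $\Omega$. Polynomials are dense in $\mathcal A_N(\Omega)$ because $\Omega$ is convex. Adding the finitely many lower powers proves (a).

For (b), let $z\notin1+\Omega$. On $\mathcal A_N$, the operator $\mathcal L$ differs from multiplication by $1+x$ by an operator of norm at most $\mu_N\sup_\Omega|1+x|$. Thus $z-\mathcal L$ is invertible there for large $N$. On the quotient $\mathcal A_1/\mathcal A_N$, it is triangular with diagonal entries $z-\lambda_n\ne0$. It is therefore invertible on $\mathcal A_1$. ∎

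## Appendix C: The moment problem

*Proof of Lemma 6.* The Takenaka–Malmquist functions $e_k$ [17] are defined by their Laplace transforms,

$$
\hat e_k(z)=\frac{\sqrt{2\zeta_k}}{z+\zeta_k}\prod_{j<k}\frac{z-\zeta_j}{z+\zeta_j}.
$$

They are real and orthonormal in $L^2(0,\infty)$. Moreover, $e_k(s)=\sum_{j\le k}e_{kj}e^{-\zeta_js}$, with an invertible matrix $(e_{kj})$.

For small fixed $\sigma>0$, Plancherel's theorem on $\operatorname{Re}z=-\sigma$ gives

$$
\int_0^\infty e^{2\sigma s}e_k^2\,ds\le2\prod_j\Big(\frac{\zeta_j+\sigma}{\zeta_j-\sigma}\Big)^2\le2e^{2\sigma(1-\eta/2)L}.
$$

Hence $\sum_k\int_L^\infty e_k^2\le1/2$ for large $L$, and the Gram matrix of the $e_k$ on $[0,L]$ is at least $1/2$.

The required conditions are equivalent to $\int_0^Lhe_k=d_k$, where $d_k=\sum_je_{kj}y_j$. They have a unique solution $h$ in the span of the $e_k$, and $\|h\|_{L^2(0,\infty)}\le2(\sum_k|d_k|^2)^{1/2}$.

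That span is invariant under left translations, and $e_k(0)^2=2\zeta_k$. Therefore $\sup|h|\le(2\sum_k\zeta_k)^{1/2}\|h\|_{L^2(0,\infty)}$.

For data coming from $G$, the residue theorem gives

$$
d_k=-\frac1{2\pi i}\oint_{\partial U}G(z)\,\hat e_k(-z)\,dz .
$$

Since $|\hat e_k(-z)|\le C/|\mathcal B(z)|$ for $\operatorname{Re}z\ge0$, the stated bound follows. ∎

## Appendix D: From Fourier space to the $L^1$ distance

*Proof of Lemma 7.* In the last window, $g=\phi-\phi_f$ obeys

$$
\partial_tg=-(1+x)g+\langle g(ax)\phi(bx)+\phi_f(ax)g(bx)\rangle,
$$

with $0\le\phi,\phi_f\le1$ for $x\ge0$. Measure $t$ from the start of this window. By Gronwall's lemma, $m(t)=\sup_{[0,x_*]}|g|$ satisfies $m(t)\le e^tm(0)$, and

$$
\sup_{x\ge x_*}|g|\le e^{-(x_*-1)t}+C\sup_{s\le t}m(s).
$$

At the final time, therefore, $\sup_{x\ge0}|g|\le Ce^{-(1-2\eta)E}$.

Next, follow the line of descent that always takes the factor $b$, and let $s_n$ be the time of its $n$th split. Both $D$ and $D_f$ are at least $(1-\beta)^{2n}\min(1,s_n)$. Since $s_n$ is a sum of $n$ independent unit exponentials, $|g(x)|\le C(1+x)^{-n}$ for every $n$. Combining the two bounds in the Fourier inversion formula gives $\|f(t_f)-f_f\|_\infty\le Ce^{-(1-3\eta)E}$.

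Finally, bounded driving implies $D\le CD_f$. By Lemma 1(c), both velocity distributions have a uniformly bounded exponential moment. Their mass outside a ball of radius $CE$ is thus at most $e^{-E}$. Integrating the uniform bound over that ball completes the proof. ∎
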